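\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mbox{\sc opt}}
\newcommand{\pool}{\mbox{\sc pool}}
\newcommand{\post}{\mbox{\sc post}}
\newcommand{\I}{\mathcal I}
\renewcommand{\b}{\mathbf b}
\newcommand{\bi}{\mathbf b_{-i}}
\newcommand{\E}{\mathrm E}

\begin{document}

\title{How Far Competition Can Improve\\ the Revenue Guarantee of Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg and Ventre showed that truthful lotteries for a digital good, with valuations in $[1,H]$, approximate the optimal revenue within $1+\ln H$ and no better. We ask how much the ratio improves when supply is limited, so that bidders compete. The benchmark is the largest total valuation of a set of bidders that can be served, and the guarantee must hold on every bid vector.

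The infimum of the ratio over all downward-closed supply constraints is exactly $1+W((H-1)/e)=\ln H-\ln\ln H+o(1)$, where $W$ is the Lambert function. For $k$ copies and $n$ bidders, as $H\to\infty$, the ratio is $1+\ln H-\sum_{j=k}^{n-1}1/j+o(1)$ if $n/k=o(\ln H)$, and $\ln H-\ln\ln H+o(1)$ if $n/k=\omega(\ln H)$. In between, we determine it up to an additive $\min\{0.58,1/k\}+o(1)$. For all $n$ and $k$ we also give the exact ratio of every two-value domain, and show that the supremum over domains of $d\ge2$ values is $d-1+k/n$. One of our tools is an explicit lottery for digital goods, built from Shapley values, which is exactly optimal against every symmetric, non-decreasing, submodular benchmark.
\end{abstract}

\section{Introduction}
A seller faces $n$ selfish bidders and knows only a domain that contains their valuations. She may sell each bidder a probability of winning the good, and she wants a large fraction of the revenue that she would raise if she knew the valuations. Goldberg and Ventre~\cite{GV} solve this problem for unlimited supply. The best ratio is $2-L/H$ for two values $L<H$, it approaches $d$ for the worst domains of $d$ values, and it is $1+\ln H$ for the interval $[1,H]$. They propose studying other settings, such as the sale of one item, to learn whether these guarantees come from the knowledge of the domain or from the power of lotteries.

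With limited supply, a copy that one bidder declines can be sold to another. This makes high prices less risky, and the lower bounds of~\cite{GV} no longer apply. On the other hand, a bidder who may receive a leftover copy cheaply has a reason to bid low. Our question is how much the seller gains once both effects are counted.

\subsection{Model and preliminaries}\label{sec:model}
Valuations and bids lie in a domain $D$, which is a finite set or an interval. By scaling, $\min D=1$ and $\max D=H>1$. An \emph{environment} $\I$ is the family of sets of bidders that can be served together. It is closed under taking subsets and contains all singletons. A vector is \emph{feasible} if it is a convex combination of indicator vectors of sets in $\I$. Any non-negative vector below a feasible one is feasible. The benchmark is
\[
\opt(\b)=\max_{S\in\I}\sum_{i\in S}b_i .
\]
We let $k$ be the largest size of a set in $\I$, and write $s=k/n$ and $\ell=\ln H$. In the environment with \emph{$k$ copies}, every set of at most $k$ bidders can be served, and the feasible vectors are those of $[0,1]^n$ with sum at most $k$. Digital goods are the case $k=n$.

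A \emph{lottery} maps each $\b\in D^n$ to a feasible vector of win probabilities $\lambda_i(\b)$ and to payments $p_i(\b)$. All functions are assumed Borel. A bidder with valuation $v_i$ has utility $v_i\lambda_i-p_i$. The lottery is \emph{truthful} if, whatever the other bids $\bi$, bidding $v_i$ maximizes this utility and makes it non-negative. It has \emph{ratio} $\rho$ if $\sum_ip_i(\b)\ge\opt(\b)/\rho$ for all $\b$. We write $\rho(\I,D)$ for the infimum of the ratios of truthful lotteries, and $\rho_{n,k}(D)$ in the case of $k$ copies. A \emph{universally truthful} auction is a distribution over deterministic truthful auctions. Taking expectations turns it into a truthful lottery.

We use two standard tools. The first builds a lottery from its payments, as in~\cite{CGL}. Let $V$ be the \emph{equal-revenue} random variable on $D$, given by $\Pr[V\ge t]=1/t$ for $t\in D$. We call $g_1,\dots,g_n:D^n\to[0,\infty)$ \emph{charges} if each $g_i$ is non-decreasing in $b_i$. Their \emph{loads} are
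\[
X_i(\b)=\E\bigl[g_i(\min\{b_i,V\},\bi)\bigr].
\]

\begin{lemma}\label{le:charges}
If $X(\b)/\rho$ is feasible for all $\b$, then $(\lambda,p)=(X/\rho,g/\rho)$ is a truthful lottery. If also $\sum_ig_i\ge\opt$, it has ratio $\rho$.
\end{lemma}
\begin{proof}
Fix $i$ and $\bi$ and omit them. For $b<b'$ in $D$ we have
\[
(g(b')-g(b))\Pr[V\ge b']\le X(b')-X(b)\le(g(b')-g(b))\Pr[V\ge b].
\]
Hence $b(X(b')-X(b))\le g(b')-g(b)\le b'(X(b')-X(b))$. These are the two truthfulness constraints between $b$ and $b'$. Utilities are non-negative because $X(b)\ge g(b)\Pr[V\ge b]=g(b)/b$.
\end{proof}

The second tool bounds what a single bidder pays.

\begin{lemma}\label{le:single}
Let $\varphi\in[0,1]$, and let $Y$ be a random variable on $D$ with $(t-\varphi)\Pr[Y\ge t]\le c$ for all $t\in D$. Then every truthful lottery satisfies $\E[p_i(Y,\bi)-\varphi\lambda_i(Y,\bi)]\le c$ for all $i$ and $\bi$.
\end{lemma}
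\begin{proof}
Omit $i$ and $\bi$. For $0\le u<\lambda(H)$ let $t_u=\inf\{t\in D:\lambda(t)>u\}\in D$. Truthfulness implies that $\lambda$ is non-decreasing and that $p(b)\le\int_0^{\lambda(b)}t_u\,du$. On an interval this is the payment bound $p(b)\le b\lambda(b)-\int_1^b\lambda$ of~\cite{Mye,AT}. On a finite domain it follows by adding $p(1)\le\lambda(1)$ and the constraints $p(b')-p(b)\le b'(\lambda(b')-\lambda(b))$ for consecutive $b<b'$. Since $\lambda(Y)>u$ implies $Y\ge t_u$, and $t_u\ge\varphi$,
\[
\E[p(Y)-\varphi\lambda(Y)]\le\int_0^{\lambda(H)}(t_u-\varphi)\Pr[Y\ge t_u]\,du\le c.\qedhere
\]
\end{proof}

The ratio $1+\ln H$ is available on $[1,H]$ in every environment. Draw a price $r$ with an atom of mass $1/(1+\ell)$ at $1$ and density $1/((1+\ell)r)$ on $[1,H]$. Sell at that price to a largest set in $\I$ of bidders who accept it. If $S$ is an optimal set, the expected revenue is at least $\bigl(|S|+\int_1^H|\{i\in S:b_i\ge r\}|\,dr\bigr)/(1+\ell)=\opt(\b)/(1+\ell)$. This universally truthful auction is the baseline that we improve.

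\subsection{Our contribution}
Table~\ref{table} lists the main bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Domain & Digital goods~\cite{GV} & $k$ copies, $n$ bidders & Infimum over all $\I$\\
\hline
$\{1,H\}$ & $2-\frac1H$ & formula \eqref{eq:two} (Thms \ref{thm:twoUB}, \ref{thm:twoLB}) & $1$\\
\hline
$d$ values & $d$ & $d-1+\frac kn$ (Thms \ref{thm:dUB}, \ref{thm:dLB}) & $d-1$\\
\hline
$[1,H]$ & $1+\ln H$ & $1+\ln H-\sum_{j=k}^{n-1}\frac1j+o(1)$ if $\frac nk=o(\ln H)$ & $1+W\bigl(\frac{H-1}e\bigr)$\\
 & & $\ln H-\ln\ln H+o(1)$ if $\frac nk=\omega(\ln H)$ (Cor.\ \ref{cor:curve}) & \\
\hline
\end{tabular}
\caption{Optimal ratios of truthful lotteries. The middle row gives the supremum over domains of $d\ge2$ values. The terms $o(1)$ refer to $H\to\infty$. The last column follows from Theorems \ref{thm:poolUB} and \ref{thm:floor}.}\label{table}
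\end{table}

We first find, for every domain, the exact limit of what competition can achieve. On $[1,H]$, no environment admits a ratio below $1+W((H-1)/e)$, where $W(x)$ is the positive solution of $we^w=x$. One item with many bidders approaches this value. So in every environment the best lottery improves on a random posted price by at most an additive $1+\ln\ln H+o(1)$. This answers the question of~\cite{GV} for downward-closed constraints: the leading term of the guarantee is set by the domain.

We then consider a given number of bidders and copies. The results for two values and for $d$ values hold for all $n$ and $k$. On a long interval, the saving over $1+\ln H$ is a harmonic sum. For example, with one item and $H\to\infty$, a second bidder lowers the ratio by $1$, a third by a further $1/2$, and a fourth by a further $1/3$. We extend this formula to every fixed symmetric matroid. Once $n/k$ is much larger than $\ln H$, more bidders save only $o(1)$.

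The upper bound behind the harmonic sum has two steps. First we ignore the supply constraint but keep its benchmark. We solve this relaxed problem exactly, by charging each bidder a constant plus her Shapley value in a game defined by the bids. Then we restore feasibility at a vanishing cost, by applying these charges only to a low range of prices and switching them off when the benchmark is large.

The results have two limitations. For bounded $k$ and $n=\Theta(\ln H)$, our bounds on $[1,H]$ may differ by a constant, at most $0.58+o(1)$. Also, our lotteries are truthful, but we do not claim that they are collusion-resistant, as those of~\cite{GV} are.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:pool} determines the infimum over all environments. Sections~\ref{sec:two} and~\ref{sec:finite} treat $k$ copies with two values and with $d$ values. Section~\ref{sec:shapley} gives the Shapley charges, and Section~\ref{sec:interval} applies them to $[1,H]$. Section~\ref{sec:conclusions} lists open questions.

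\subsection{Related works}\label{sec:related}
For one buyer, the ratio $1+\ln H$ appears in Eren and Maglaras~\cite{EM}. Caragiannis and Kalantzis~\cite{CK} study one item with our benchmark and bids in $[1,H]$, given a prediction of the highest bid. Without the prediction their guarantee is again $1+\ln H$. An auction that sells only to a highest bidder cannot do better, since it faces a single buyer when all the others bid $1$ and she bids more. Our lotteries also sell to lower bidders.

The closest work is that of Anunrojwong, Balseiro and Besbes~\cite{ABB}. They find the optimal auction for one item when valuations are i.i.d.\ from an unknown distribution on a known interval, and revenue and benchmark are both averaged over that distribution. Their auctions mix reserve prices with \emph{pooling}, which gives the item to a random bidder when all bids are low. Their hard distributions have constant virtual value. We borrow both ideas. Their upper bounds do not imply ours, which must hold on each bid vector and which cover several copies. Pooling was used earlier by Dobzinski, Fu and Kleinberg~\cite{DFK}, and with a random price by Chen, Hu, Lu and Wang~\cite{CHLW}, to analyze lookahead auctions.

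Lower bounds from equal-revenue bids go back to Goldberg et al.~\cite{GHKSW}. Chen, Gravin and Lu~\cite{CGL} characterize the ratios attainable for digital goods against any monotone benchmark, through one inequality for each upward-closed set of bid vectors. For symmetric submodular benchmarks, Theorem~\ref{thm:shapley} gives both the ratio and an optimal auction in closed form, without using that characterization. The Shapley value is from~\cite{Sha}. The game to which we apply it is also used to attribute the output of a classifier to its inputs~\cite{SK}.

\section{A simple pooling lottery}\label{sec:pool}
Define $\rho_0([1,H])=1+W((H-1)/e)$. For $D=\{B_1,\dots,B_d\}$ with $1=B_1<\dots<B_d$, define
\[
\rho_0(D)=1+\max_{2\le j\le d}\Bigl(1-\frac1{B_j}\Bigr)\sum_{t>j}\frac{B_t-B_{t-1}}{B_t-1}.
\]
On the interval, the definition of $W$ gives
\begin{equation}\label{eq:lambert}
\rho_0=\ln\frac{H-1}{\rho_0-1},
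\end{equation}
so $\rho_0<H$ and $\rho_0=\ln H-\ln\ln H+o(1)$. On $d$ values we have $\rho_0\le d-1$, and $B_t=M^{t-1}$ approaches this bound as $M\to\infty$.

Suppose there are $k<n$ copies. For $r\in D\setminus\{1\}$, the auction $\pool(r)$ orders the bidders uniformly at random, moves those who bid at least $r$ to the front, and serves the first $k$. A winner pays $1$ if she would also have won by bidding $1$, and pays $r$ otherwise. For each order the allocation is monotone and winners pay their thresholds, so the auction is universally truthful.

Let $m$ be the number of bids that are at least $r$, and put $N_r=\min\{k,m\}$. If $m>k$, every winner pays $r$. If $m\le k$, each of these $m$ bidders wins, and she would win with a bid of $1$ with probability $(k-m+1)/(n-m+1)\le s$. All $k$ copies are sold. Therefore
\begin{equation}\label{eq:pool}
\text{the expected revenue of $\pool(r)$ is at least }\ k+(1-s)(r-1)N_r .
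\end{equation}

\begin{theorem}\label{thm:poolUB}
For $k<n$ copies and every domain $D$, there is a universally truthful auction with ratio $\rho_0(D)/(1-k/n)$.
\end{theorem}
\begin{proof}
We construct a measure $\nu$ on $D\setminus\{1\}$, of total mass $\rho_0$, such that $\int_{r\le v}(r-1)\,d\nu(r)\ge(v-\rho_0)^+$ for all $v\in D$. On the interval, take the density $1/(r-1)$ on $[\rho_0,H]$. Its mass is $\rho_0$ by \eqref{eq:lambert}.

On a finite domain, give each $B_t$ with $t\ge2$ the mass $\bigl((B_t-\rho_0)^+-(B_{t-1}-\rho_0)^+\bigr)/(B_t-1)$. If these masses are not all zero, let $B_j$ be the least value above $\rho_0$. Their sum is then
\[
\frac{B_j-\rho_0}{B_j-1}+\sum_{t>j}\frac{B_t-B_{t-1}}{B_t-1}\le\frac{B_j-\rho_0}{B_j-1}+\frac{(\rho_0-1)B_j}{B_j-1}=\rho_0 .
\]
Place any remaining mass at $H$.

Now run $\pool(r)$ with $r$ drawn from $\nu/\rho_0$. Let $S$ be a set of $k$ highest bidders, so that $N_r=|\{i\in S:b_i\ge r\}|$. By \eqref{eq:pool}, $\rho_0$ times the expected revenue is at least
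\[
k\rho_0+(1-s)\sum_{i\in S}(b_i-\rho_0)^+\ge(1-s)\opt(\b).\qedhere
\]
\end{proof}

Thus the ratio tends to $\rho_0(D)$ as $k/n\to0$. No environment allows a smaller one.

\begin{theorem}\label{thm:floor}
For every environment $\I$ and every domain $D$, we have $\rho(\I,D)\ge\rho_0(D)$.
\end{theorem}
\begin{proof}
For $c>0$, let $Y$ be the random variable on $D$ with $\Pr[Y\ge t]=\min\{1,c/(t-1)\}$ for $t\in D\setminus\{1\}$. Take a set $S\in\I$ of the largest size $k$. Its members bid independent copies of $Y$, and everyone else bids $1$.

For $i\notin S$ we have $p_i-\lambda_i\le0$. For $i\in S$, Lemma~\ref{le:single} with $\varphi=1$ gives $\E[p_i-\lambda_i]\le c$. Feasibility gives $\sum_i\lambda_i\le k$. The expected revenue is therefore at most $k(1+c)$, while $\E[\opt]\ge k\,\E[Y]$. So every ratio is at least $\E[Y]/(1+c)$.

On the interval take $c=\rho_0-1$. By \eqref{eq:lambert}, $\E[Y]=1+c+c\ln((H-1)/c)=(1+c)\rho_0$. On a finite domain take $c=B_j-1$, where $j$ attains the maximum that defines $\rho_0$. Then $\E[Y]=B_j+c\sum_{t>j}(B_t-B_{t-1})/(B_t-1)=(1+c)\rho_0$.
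\end{proof}

\section{Two-value domains}\label{sec:two}
Let $D=\{1,H\}$ and suppose there are $k$ copies. Put $w_j=\binom nj(H-1)^{-j}$ and
\begin{equation}\label{eq:two}
\rho^*=\max_{0\le m\le k}\ \frac{\sum_{j=0}^m w_j\,(jH+k-j)}{w_m(k-m)+\sum_{j=0}^m w_j\,jH}.
\end{equation}
The term $m=0$ shows that $\rho^*\ge1$. For one item the formula gives $\rho^*=1+(H-1)/(nH)$.

\begin{theorem}\label{thm:twoUB}
For $k$ copies and the domain $\{1,H\}$, there is a truthful lottery with ratio $\rho^*$.
\end{theorem}
\begin{proof}
For $0\le j,m\le k$, let
\[
e_j=\frac{jH+k-j}{\rho^*}-jH,\qquad y_m=\Bigl(\sum_{j=0}^mw_je_j\Bigr)^+,\qquad y_{-1}=0 .
\]
By \eqref{eq:two} we have $y_m\le w_m(k-m)$, and in particular $y_k=0$. We claim that $y_m-y_{m-1}\ge w_me_m$. This is immediate if $\sum_{j<m}w_je_j\ge0$. Otherwise $y_{m-1}=0$ and some earlier $e_j$ is negative. Since $e_j$ decreases with $j$, also $e_m<0$, and the claim follows.

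Let $a_m=y_m/(w_m(n-m))$ for $0\le m<k$, and $a_m=0$ for all other $m$. Suppose $m$ bidders bid $H$. Each low bidder wins with probability $a_m$ and pays $a_m$. Each high bidder wins with probability $x_m=\min\{1,k/m\}$ and pays $Hx_m-(H-1)a_{m-1}$.

This is feasible, because $(n-m)a_m\le k-m$ for $m<k$. A high bidder has utility $(H-1)a_{m-1}\ge0$ with either bid. A low bidder has utility $0$, and by lying would get $(H-1)(a_m-x_{m+1})\le0$. So the lottery is truthful.

For $m>k$ the revenue is $kH=\opt$. For $m\le k$, the identity $w_m\,m(H-1)=w_{m-1}(n-m+1)$, valid for $m\ge1$, shows that the revenue is
\[
mH-m(H-1)a_{m-1}+(n-m)a_m=mH+\frac{y_m-y_{m-1}}{w_m}\ge mH+e_m=\frac{\opt}{\rho^*}.\qedhere
\]
\end{proof}

For the lower bound we use the weights that Goldberg and Ventre~\cite{GV} place on bid vectors, cut off after $m$ high bids.

\begin{theorem}\label{thm:twoLB}
For $k$ copies and the domain $\{1,H\}$, every truthful lottery has ratio at least $\rho^*$.
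\end{theorem}
\begin{proof}
Truthfulness gives
\[
p_i(1,\bi)\le\lambda_i(1,\bi),\qquad p_i(H,\bi)\le H\lambda_i(H,\bi)-(H-1)\lambda_i(1,\bi).
\]
Fix $m\le k$. Give weight $(H-1)^{-j}$ to each vector with $j\le m$ high bids, and add these bounds over all bidders and all such vectors. The term $\lambda_i(1,\bi)$ cancels whenever $\bi$ has fewer than $m$ high bids.

At a vector with $j<m$ high bids, what remains is $H\sum_{i:b_i=H}\lambda_i\le jH$. At a vector with $m$ high bids, what remains is $(H-1)\sum_{i:b_i=H}\lambda_i+\sum_i\lambda_i\le mH+k-m$. Hence the weighted revenue is at most the denominator in \eqref{eq:two}. The weighted sum of $\opt$ is the numerator.
\end{proof}

\section{The case of $d$ values}\label{sec:finite}
Let $D=\{B_1,\dots,B_d\}$ with $1=B_1<\dots<B_d$ and $d\ge2$. In the worst case for digital goods, each value contributes $1$ to the ratio. We show that competition reduces the contribution of the lowest value to $k/n$, and that in the worst case it saves nothing more.

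\begin{theorem}\label{thm:dUB}
For every domain $D$ of $d\ge2$ values, $\rho_{n,k}(D)<d-1+k/n$.
\end{theorem}
\begin{proof}
Let $x_i(\b)$ be the probability that $i$ is among the $k$ highest bidders when ties are broken uniformly at random. The functions $g_i(\b)=b_ix_i(\b)$ are charges with sum $\opt(\b)$. Put $\pi=\Pr[V=1]=1-1/B_2$ and
\[
\rho=\E[V]-(1-s)\pi=1+s\pi+\sum_{t=3}^d\Bigl(1-\frac{B_{t-1}}{B_t}\Bigr).
\]
Then $1\le\rho<d-1+s$. The vector $x(\b)$ is feasible, so by Lemma~\ref{le:charges} it suffices to prove $X_i(\b)\le\rho x_i(\b)$.

If $b_i=1$, then $X_i(\b)=x_i(\b)$. Suppose $b_i>1$, and let $m$ of the other bids exceed $1$. If $m\ge k$, then $x_i(1,\bi)=0$. If $m<k$, then $x_i(1,\bi)=(k-m)/(n-m)\le s$ and $x_i(\b)=1$. In both cases $x_i(1,\bi)\le s\,x_i(\b)$. Hence
\[
X_i(\b)\le\pi\,x_i(1,\bi)+(\E[V]-\pi)\,x_i(\b)\le\rho\,x_i(\b).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dLB}
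For all $k\le n$, $d\ge2$ and $\varepsilon>0$, some domain $D$ of $d$ values has $\rho_{n,k}(D)\ge d-1+k/n-\varepsilon$.
\end{theorem}
\begin{proof}
Let $B_t=M^{t-1}$, and take a truthful lottery with ratio $\rho$. When all bids are $1$ its revenue is at least $k/\rho$, so some bidder $i$ wins with probability at least $s/\rho$. Keep the other bids at $1$, and let $z_t$ be the win probability of $i$ when she bids $B_t$.

For $t\ge2$, she pays at most $B_t(z_t-z_{t-1})+B_{t-1}$, and the others pay at most $k$ in total. Since $\opt\ge B_t$, we get $z_t-z_{t-1}\ge1/\rho-(k+1)/M$. Summing gives
\[
1\ge z_d\ge\frac{d-1+s}\rho-\frac{(d-1)(k+1)}M .
\]
It remains to take $M$ large.
\end{proof}

\section{Digital goods and submodular benchmarks}\label{sec:shapley}
In this section supply is unlimited, and revenue is compared with a general benchmark $f:D^n\to(0,\infty)$. We call $f$ \emph{submodular} if, for all $i$ and $t<t'$, the difference $f(t',\bi)-f(t,\bi)$ is non-increasing in $\bi$. We call it \emph{symmetric} if it is invariant under some group of permutations that acts transitively on the bidders. Let $\mathbf V=(V_1,\dots,V_n)$ consist of independent copies of $V$.

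\begin{theorem}\label{thm:shapley}
Let $f$ be non-decreasing, submodular and symmetric, and put $\mu=\E[f(\mathbf V)]/n$. There are charges such that, for all $\b$ and $i$,
\[
\sum_{j=1}^ng_j(\b)=f(\b)\qquad\text{and}\qquad\E[g_i(V,\bi)]=\mu .
\]
Consequently, the best ratio against $f$ of a truthful lottery for a digital good is exactly $\mu$.
\end{theorem}
\begin{proof}
For a set $A$ of bidders, let $\b^A$ be the random vector that agrees with $\b$ on $A$ and with $\mathbf V$ elsewhere. Order the bidders uniformly at random, independently of $\mathbf V$, and let $A_i$ be the set of those who precede $i$. Define
\begin{equation}\label{eq:shapley}
g_i(\b)=\mu+\E\bigl[f(\b^{A_i\cup\{i\}})-f(\b^{A_i})\bigr].
\end{equation}
The second term is the Shapley value of $i$ in the game $A\mapsto\E[f(\b^A)]-n\mu$.

For each order the differences telescope, so $\sum_ig_i(\b)=n\mu+f(\b)-\E[f(\mathbf V)]=f(\b)$. Let $\mathbf z$ be $\b^{A_i}$ with its $i$-th coordinate removed. It depends on neither $b_i$ nor $V_i$, and
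\[
g_i(\b)=\mu+\E\bigl[f(b_i,\mathbf z)-f(V_i,\mathbf z)\bigr].
\]
Hence $g_i$ is non-decreasing in $b_i$, and $\E[g_i(V,\bi)]=\mu$.

We must still show that $g_i\ge0$. We have $g_i(\b)\ge g_i(1,\bi)=\mu-\E[f(V_i,\mathbf z)-f(1,\mathbf z)]$. Lowering all the other bids to $1$ can only lower $\mathbf z$. By submodularity, this can only raise the subtracted term. Thus $g_i(\b)\ge g_i(1,\dots,1)$. By symmetry the $n$ numbers $g_i(1,\dots,1)$ are equal, and their sum is $f(1,\dots,1)>0$.

All loads are at most $\mu$, so Lemma~\ref{le:charges} gives a truthful lottery with revenue $f(\b)/\mu$ on every $\b$. Conversely, Lemma~\ref{le:single} with $\varphi=0$ and $c=1$ shows that any truthful lottery has expected revenue at most $n$ on $\mathbf V$. Its ratio is therefore at least $\mu$.
\end{proof}

For $f(\b)=\sum_ib_i$, formula \eqref{eq:shapley} gives $g_i=b_i$, as in~\cite{GV}. For $f=\max\{b_1,b_2\}$ on $[1,H]$ and $b_1\le b_2$, it charges the lower bidder $(b_1+\ln(b_2/b_1))/2$ and the higher bidder the rest of $b_2$. The ratio is then $\ln H+1/(2H)$. This lottery uses more than one copy when both bids are high, which the next section corrects.

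\section{Continuous domains}\label{sec:interval}
We now take $D=[1,H]$. A \emph{symmetric matroid} is an environment that is a matroid and whose automorphisms act transitively on the bidders. Its benchmark is $\opt(\b)=\int_0^\infty\mathrm{rank}\{i:b_i\ge t\}\,dt$. This function is non-decreasing and symmetric, and it is submodular because the rank is.

Let $\sigma_j$ be the probability that a given bidder is spanned by a uniformly random set of $j$ other bidders, and put
\[
h=\sum_{j=1}^{n-1}\frac{\sigma_j}j .
\]
For $k$ copies, $h=\sum_{j=k}^{n-1}1/j\ge\ln(n/k)$. We begin by estimating the benchmark on random bids.

\begin{lemma}\label{le:mean}
Let $\I$ be a symmetric matroid, let $a,M>0$ and $\varphi\ge0$, and let $b_i=\varphi+\min\{M,a/Q_i\}$ with $Q_1,\dots,Q_n$ independent and uniform on $(0,1)$. Then
\[
\frac{\E[\opt(\b)]}n=\varphi s+a\Bigl(1+\ln\frac Ma-h+\theta\Bigr)\quad\text{for some }0\le\theta\le\frac{na}M .
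\]
For $k$ copies, $\theta\le na/(kM)$.
\end{lemma}
\begin{proof}
Let $Z_i$ be the least $q$ such that $i$ is spanned by $\{j\ne i:Q_j\le q\}$, with $Z_i=1$ if there is none. It is independent of $Q_i$, and by symmetry all the $Z_i$ are distributed as one variable $Z$. The greedy algorithm, run in increasing order of the $Q_i$, finds an optimal set. Almost surely it selects $i$ exactly when $Q_i<Z_i$. It selects $k$ bidders, so
\[
\frac{\E[\opt(\b)]}n=\varphi s+\E\int_0^Z\min\{M,a/q\}\,dq=\varphi s+a\,\E[\psi(MZ/a)],
\]
where $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\ln x$ for $x\ge1$. Next, by the beta integral,
\[
\E\Bigl[\ln\frac1Z\Bigr]=\int_0^1\Pr[Z\le q]\frac{dq}q=\sum_{j=1}^{n-1}\sigma_j\binom{n-1}j\int_0^1q^{j-1}(1-q)^{n-1-j}\,dq=h .
\]
Since $0\le\psi(x)-1-\ln x\le(\ln(1/x))^+$, the stated formula holds with
\[
0\le\theta\le\E\Bigl[\Bigl(\ln\frac a{MZ}\Bigr)^+\Bigr]=\int_0^{a/M}\Pr[Z\le q]\frac{dq}q .
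\]
For $q<1$, the event $Z\le q$ requires at least one other $Q_j$ to be at most $q$. With $k$ copies it requires $k$ of them. By Markov's inequality, $\Pr[Z\le q]$ is at most $nq$ and $nq/k$ respectively. These bounds are trivial for $q\ge1$.
\end{proof}

\paragraph{Upper bounds.} The first bound is for few bidders per copy.

\begin{theorem}\label{thm:harmonic}
{\rm(a)} If $n/k\le(\ln H)/15$, then
\[
\rho_{n,k}([1,H])\le1+\ln H-\sum_{j=k}^{n-1}\frac1j+\frac n{k\ln H}+\frac{2\ln^2H}{\sqrt H}.
\]
{\rm(b)} For every fixed symmetric matroid, $\rho(\I,[1,H])\le1+\ln H-h+O(1/\ln H)$ as $H\to\infty$.
\end{theorem}
\begin{proof}
In both parts we may assume $\ell\ge15$. Put
\[
T=\ell,\qquad K=k\sqrt H,\qquad\eta=2T/\sqrt H\le1 .
\]
Let $g_i$ and $\mu$ be given by Theorem~\ref{thm:shapley} for the benchmark $\opt$ on the smaller domain $[1,T]$. Lemma~\ref{le:mean}, with $\varphi=0$, $a=1$ and $M=T$, gives
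\begin{equation}\label{eq:mu}
\mu=1+\ln T-h+\theta,\qquad\text{where $\theta\le n/(k\ell)$ in (a) and $\theta\le n/\ell$ in (b).}
\end{equation}

Let $S(\b)$ be the first optimal set in a fixed ordering of $\I$. A bidder in $S(\b)$ stays in it when she raises her bid. Let $\opt_{-i}(\b)$ be the optimum over sets that omit $i$, and let $\b\wedge T$ be the vector of bids capped at $T$. Define charges on $[1,H]$ by
\[
G_i(\b)=g_i(\b\wedge T)\,\mathbf 1[\opt_{-i}(\b)<K]\;+\;(1+\eta)(b_i-T)^+\,\mathbf 1[i\in S(\b)].
\]
Both terms are non-negative and non-decreasing in $b_i$, since the first indicator does not depend on $b_i$. We check the hypotheses of Lemma~\ref{le:charges} for
\[
\rho=\mu+(1+\eta)\ln(H/T).
\]
By \eqref{eq:mu}, $\rho\le1+\ell-h+\theta+2\ell^2/\sqrt H$, so this will prove both parts.

\emph{Revenue.} We have $\sum_{i\in S(\b)}(b_i-T)^+\ge\opt(\b)-\opt(\b\wedge T)$. If $\opt(\b)<K$, all the first indicators equal $1$, and the first terms sum to $\opt(\b\wedge T)$. Hence $\sum_iG_i(\b)\ge\opt(\b)$. If $\opt(\b)\ge K$, then $\opt(\b\wedge T)\le kT\le(\eta/2)\opt(\b)$. The second terms alone then sum to at least $(1+\eta)(1-\eta/2)\opt(\b)\ge\opt(\b)$.

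\emph{Loads.} The variable $\min\{V,T\}$ is the equal-revenue variable of $[1,T]$, so the first term of $G_i$ has load at most $\mu$. The second term has load $0$ if $i\notin S(\b)$. If $i\in S(\b)$, its load is at most
\[
(1+\eta)\,\E\bigl[(\min\{b_i,V\}-T)^+\bigr]=(1+\eta)\bigl(\ln(b_i/T)\bigr)^+ .
\]
In particular, every total load $X_i(\b)$ is at most $\rho$.

\emph{Feasibility when $\opt(\b)\ge K$.} Each $i\notin S(\b)$ has $\opt_{-i}(\b)=\opt(\b)\ge K$, and so has load $0$. Thus $X(\b)/\rho$ lies below the indicator vector of $S(\b)$.

\emph{Feasibility when $\opt(\b)<K$, part (a).} The $k$ bids in $S(\b)$ have mean below $\sqrt H$. By concavity of the logarithm,
\[
\frac1k\sum_iX_i(\b)\le\frac\mu s+\frac{1+\eta}k\sum_{i\in S(\b)}\ln b_i\le\frac\mu s+(1+\eta)\frac\ell2 .
\]
This is at most $\rho$ provided that $\mu/s+\ln T\le\ell/2$. To check this, put $\kappa=s\ell\ge15$. From \eqref{eq:mu} and $h\ge\ln(1/s)$ we get $\mu\le1+\ln\kappa+1/\kappa$. Therefore
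\[
\frac{\mu/s+\ln T}\ell\le\frac{1+\ln\kappa+1/\kappa}\kappa+\frac{\ln\ell}\ell\le0.26+0.19<\frac12 .
\]
So $X(\b)/\rho$ lies in $[0,1]^n$ and has sum at most $k$.

\emph{Feasibility when $\opt(\b)<K$, part (b).} All bids are below $K$. Give weight $\mu$ to each singleton and weight $(1+\eta)\ln(K/T)$ to $S(\b)$. The weighted sum of their indicator vectors is at least $X(\b)$. The total weight is at most $\rho$ provided that $n\mu+\ln k\le\ell/2$. This holds for large $H$, because $n$ is fixed and $\mu=O(\ln\ell)$.
\end{proof}

For many bidders per copy we return to pooling. Define
\[
\Phi=\min_{0<T\le\ell}\Bigl(sT+\ln\frac HT\Bigr)=
\begin{cases}1+\ln(sH)&\text{if }s\ell\ge1,\\ \ln H-\ln\ln H+s\ell&\text{if }s\ell<1.\end{cases}
\]

\begin{theorem}\label{thm:curveUB}
For $k$ copies and the domain $[1,H]$, there is a universally truthful auction with ratio $\Phi+O(\ln\ell/\ell)$ as $H\to\infty$, uniformly in $n$ and $k$.
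\end{theorem}
\begin{proof}
For $s=1$, use the random price of Section~\ref{sec:model}. Let $s<1$, and let $H$ be large enough that $T=\min\{1/s,\ \ell-2\ln\ell\}$ exceeds $1$. Put
\[
R=He^{-(1-s)T}\ge\ell^2,\qquad r_0=1+(H-1)e^{-(1-s)T}.
\]
Then $T\le R\le r_0\le\min\{R+1,H\}$.

Let $\post(r)$ be the auction that sells as many copies as possible at the posted price $r$. Its revenue is $rN_r$. Weight the auctions $\post(r)$ with density $1/r$ on $[T,r_0]$. Weight the auctions $\pool(r)$ with density $1/((1-s)(r-1))$ on $[r_0,H]$, which has total mass $T$. By \eqref{eq:pool}, the weighted revenue is at least $kT+\int_T^HN_r\,dr\ge\opt(\b)$. After normalizing, the ratio is at most the total weight, which is
\[
T+\ln\frac{r_0}T\le T+\ln\frac RT+\frac1R\le sT+\ln\frac HT+\frac1{\ell^2}.
\]
The minimum that defines $\Phi$ is attained at $T^*=\min\{1/s,\ell\}$. Since $(1-2\ln\ell/\ell)\,T^*\le T\le T^*$, the claim follows.
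\end{proof}

\paragraph{A lower bound for $[1,H]$.} We use i.i.d.\ bids with a constant virtual value, as~\cite{ABB} do for one item.

\begin{theorem}\label{thm:curveLB}
For every symmetric matroid, every $H>1$ and every $a\in(0,1]$,
\[
\rho(\I,[1,H])\ge1+\frac a{a+(1-a)s}\Bigl(\ln\frac{H-1+a}a-h\Bigr).
\]
In particular, $\rho(\I,[1,H])\ge1+\ln H-h$.
\end{theorem}
\begin{proof}
Draw the bids as in Lemma~\ref{le:mean}, with $\varphi=1-a$ and $M=H-1+a$. They lie in $[1,H]$ and satisfy $(t-\varphi)\Pr[b_i\ge t]=a$ for all $t\in[1,H]$. By Lemma~\ref{le:single} and $\sum_i\lambda_i\le k$, the expected revenue of a truthful lottery is at most $n(a+(1-a)s)$. By Lemma~\ref{le:mean},
\[
\E[\opt]\ge n\Bigl(a+(1-a)s+a\Bigl(\ln\frac Ma-h\Bigr)\Bigr).
\]
Dividing gives the first bound, and $a=1$ gives the second.
\end{proof}

With Theorem~\ref{thm:harmonic}(b), this shows that every fixed symmetric matroid has ratio $1+\ln H-h+o(1)$. For $k$ copies we can let $n$ and $k$ vary with $H$.

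\begin{corollary}\label{cor:curve}
Let $\delta=\sum_{j=k}^{n-1}1/j-\ln(n/k)$. Then $0\le\delta\le\min\{0.58,1/k\}$. As $H\to\infty$, uniformly in $1\le k\le n$,
\[
\Phi-\delta-o(1)\le\rho_{n,k}([1,H])\le\Phi+o(1).
\]
Moreover, the ratio equals
\begin{itemize}
\item $1+\ln H-\sum_{j=k}^{n-1}1/j+o(1)$, if $n/k=o(\ln H)$;
\item $\ln H-\ln\ln H+o(1)$, if $n/k=\omega(\ln H)$;
\item $\Phi+o(1)$, if $k\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\delta=\sum_{j=k}^{n-1}(1/j-\ln(1+1/j))$. Each term lies between $0$ and $1/j-1/(j+1)$, and the sum over all $j\ge1$ is Euler's constant. This gives the bounds on $\delta$.

The upper bound on the ratio is Theorem~\ref{thm:curveUB}. If $s\ell\ge1$, then $\Phi-\delta=1+\ell-h$, and Theorem~\ref{thm:curveLB} gives the lower bound. If $s\ell<1$, apply that theorem with $a=s\ell$. The expression in parentheses is $A=\ln((H-1+a)/\ell)-\delta$, which lies in $[0,\ell]$ for large $H$. Its coefficient is $\ell/(\ell+1-a)\ge1-(1-a)/\ell$. So the ratio is at least $1+A-(1-a)=\Phi-\delta-o(1)$.

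The first item follows from Theorems~\ref{thm:harmonic}(a) and~\ref{thm:curveLB}. The second follows from Theorems~\ref{thm:curveUB} and~\ref{thm:floor}. The third follows from $\delta\le1/k$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Competition improves all three bounds of Goldberg and Ventre, and Theorems~\ref{thm:poolUB} and~\ref{thm:floor} give the largest possible improvement on each domain. On $[1,H]$, the saving with $k$ copies grows like a harmonic sum while there are few bidders per copy, and it levels off at $1+\ln\ln H+o(1)$.

Three questions remain. The first is the constant term for bounded $k$ and $n=\Theta(\ln H)$, where Corollary~\ref{cor:curve} leaves a gap of $\delta$. The second is the analogue of $h$ for environments that are not symmetric matroids. There the Shapley charges \eqref{eq:shapley} need not be non-negative. The third is whether universally truthful auctions can always attain the harmonic saving. Theorem~\ref{thm:curveUB} shows that they come within $\delta+o(1)$ of the best lottery, but our construction for removing this last term coordinates only the win probabilities.

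\end{document}
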